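\documentclass{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\wh}{\widehat}
\newcommand{\im}{\operatorname{im}}

\begin{document}

\title{Exact Fixed-Time Model Reference Adaptive Control by Active Probing, with Near-Optimal Disturbance Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies fixed-time Model Reference Adaptive Control (MRAC) of controllable linear plants whose state and input matrices are both unknown. The state is measured exactly, the matching conditions hold, and the plant and the stable reference model have the same number of inputs, which are independent. No excitation condition, control direction, or bound on the parameters or the disturbance is given. For any $T,\varepsilon>0$, we construct one switching controller that probes the plant and has the following properties from time $T$ on. The parameter error is at most $\varepsilon$ times the past peak of the disturbance. The tracking error is at most $\gamma^*+\varepsilon$ times that peak, where $\gamma^*$ is the optimal peak-to-peak gain with known parameters. Without disturbances, both errors are therefore exactly zero. The state transient has a bound independent of the plant, while the bound on the input depends on the plant. We also determine the cost of such identification. If the controllability index $\nu$ is at most two, the transient bound is affine in the disturbance amplitude $a$. If $\nu\geq3$, a nondecreasing growth $g(a)$ is achievable if and only if $\int_1^\infty(a^{\nu-3}g(a))^{-1/(\nu-2)}da<\infty$.
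\end{abstract}

\section{Introduction}
The purpose of Model Reference Adaptive Control (MRAC) \cite{narendra,tao} is to make an uncertain plant respond like a chosen model. Classical update laws drive the tracking error to zero asymptotically. They recover the parameters only when the closed-loop signals are sufficiently rich, and their transients depend on the unknown plant.

The traditional richness requirement is persistent excitation. Concurrent learning \cite{chowdhary} and combined MRAC \cite{roy} replace it by interval excitation (IE), and \cite{glushchenko} treats an unknown input matrix under such a condition. Wang, Baldi and van Waarde \cite{wang} obtain exponential convergence of the controller gains under a still weaker condition on the data, and express the limiting matching error in terms of the disturbance. In these works the condition on the data is a hypothesis. It can instead be enforced by designing the input, given prior information on the plant and the disturbance \cite{chen,shakouri}.

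Fixed-time (FxT) convergence \cite{polyakov} asks for a settling time that does not depend on the initial state. Under IE, hybrid estimators identify parameters in a predetermined time \cite{saoud}. Time-varying gains that diverge at a terminal time give regulation at that time \cite{song}. Switching control \cite{miller}, funnel control \cite{berger} and deadzone-adapted control \cite{dads} need no parameter bounds, and give an assignable accuracy or asymptotic convergence. For a scalar plant with known input coefficient, Karafyllis, Krstic and Aslanidis \cite{karafyllis} obtain an assignable asymptotic disturbance gain, up to a residual set. Their parameter error is proportional to the disturbance if the state happens to be excited.

The closest work is that of Paul, Nath, Kar, Efimov and Ushirobira \cite{paul}. They pose the problem of making both errors proportional to the disturbance amplitude after a predetermined time, a form of FxT input-to-state stability. Their plant has one input and a known input vector. Their Theorem~1 gives FxT parameter convergence under IE, in a time that depends on the degree of excitation. Their Theorem~2 gives a bounded tracking error for disturbances that obey an error-dependent bound. Without disturbances, it gives a time to reach a neighborhood of zero, and this time diverges as the neighborhood shrinks.

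In this article, we solve that problem without assuming IE, for multi-input plants with an unknown input matrix. As in \cite{paul}, the state is measured exactly, and the plant is controllable, satisfies the matching conditions, and has as many independent inputs as the model. The contributions are the following.
\begin{itemize}
\item A probing procedure identifies both plant matrices before any prescribed time. The error is an arbitrarily small prescribed multiple of the disturbance amplitude, for every plant and every amplitude (Theorem~\ref{th:id}).
\item After the prescribed time, tracking is exact in the absence of disturbances. Otherwise the error is linear in the disturbance amplitude, with a gain arbitrarily close to the optimal gain for a known plant. One controller achieves this for all plants of the class (Theorem~\ref{th:track}).
\item The class of plants cannot be enlarged, for the given dimensions, and the optimal gain cannot be beaten. When the controllability index is at least three, an integral test decides exactly which transient bounds are compatible with FxT identification. In particular, an affine bound is then impossible (Theorem~\ref{th:limits}).
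\end{itemize}
To our knowledge, the plant-independent near-optimal gain after a prescribed time and the integral test are new. The construction uses several known devices, which are credited where they appear. Unlike the scheme of \cite{paul}, it sets the reference aside during an initial probing phase. The input is bounded but can be very large, and measurement noise is not treated.

Section~\ref{sec:prelim} gives the background and states the problem. Sections~\ref{sec:id} and~\ref{sec:track} describe the identification procedure and the tracking law. Section~\ref{sec:limits} contains the converse results, Section~\ref{sec:example} an example, and Section~\ref{sec:conclusion} the conclusion. The proofs are collected in the Appendix.

\emph{Notation:} The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. The $i$th standard basis vector is $\bb_i$, its dimension being clear from the context. The pseudo-inverse of $B$ is $B^\dagger$. A \emph{signal} is a measurable function that is essentially bounded on bounded intervals, and $\|f\|_t:=\operatorname{ess\,sup}_{[0,t]}|f|$. Differential equations are understood almost everywhere.

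\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Preliminaries}
Let $A_m\in\R^{n\times n}$ be Hurwitz, let $B_m\in\R^{n\times p}$ have rank $p$, and let $(A_m,B_m)$ be controllable. The \emph{controllability index} $\nu$ is the least integer for which $[B_m,\ A_mB_m,\ \dots,\ A_m^{\nu-1}B_m]$ has rank $n$. For a single input, $\nu=n$. We put $\ell:=\max\{\nu-2,0\}$.

\begin{definition}\label{def:adm}
Let $\nu\geq3$. A nondecreasing function $g:[0,\infty)\to(0,\infty)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\int_1^\infty\big(a^{\ell-1}g(a)\big)^{-1/\ell}\,da<\infty .
\end{equation}
\end{definition}

For example, $g(a)=1+a\ln^\alpha(1+a)$ with $\alpha>0$ is admissible exactly when $\alpha>\nu-2$. Affine functions are never admissible. Integrals of this type are classical in the study of blow-up for $y^{(\ell)}=g(y)$ \cite{kiguradze}.

The following estimate for fast steering is also classical \cite{seidman,zabczyk}. Its short proof is recalled in the Appendix.

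\begin{lemma}\label{lem:steer}
There is a constant $c$ such that, for each $h\in(0,1]$, there is a smooth function $V_h:\R\to\R^{p\times n}$, supported in $(0,h)$, with
\[
\int_0^h \ee^{A_m(h-\theta)}B_mV_h(\theta)\,d\theta=I_n,\qquad \|V_h(\theta)\|\leq ch^{-\nu}.
\]
\end{lemma}

\subsection{Problem Formulation}
The plant and the reference model are
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+d,\qquad \dot x_m=A_mx_m+B_mr,
\end{equation}
where $x(t),x_m(t),d(t)\in\R^n$ and $u(t),r(t)\in\R^p$. The reference $r$ and the disturbance $d$ are arbitrary signals. Both $A$ and $B$ are unknown. The tracking error is $e:=x-x_m$.

\begin{assumption}\label{as:match}
There are matrices $K$ and $L$ with $A+BK=A_m$ and $BL=B_m$.
\end{assumption}

Since $B_m$ has rank $p$, the matrix $L$ is invertible. The plants that satisfy Assumption~\ref{as:match} thus form the unbounded set
\[
\mathcal P:=\{(A_m+B_m\Theta,\ B_m\Lambda)\ :\ \Theta\in\R^{p\times n},\ \Lambda\in\R^{p\times p},\ \det\Lambda\neq0\}.
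\]
The setting of \cite{paul} is the case $p=1$, $\Lambda=1$. Let $\Pi:=I_n-B_mB_m^\dagger$ be the orthogonal projection onto the unmatched directions. Every plant in $\mathcal P$ can be written as
\begin{equation}\label{eq:w}
\dot x=A_mx+B_mw+\Pi d,\qquad w:=B_m^\dagger(\dot x-A_mx)=\Theta x+\Lambda u+B_m^\dagger d .
\end{equation}
Integrals of $w$ and of $\Pi d=\Pi(\dot x-A_mx)$ can be computed from $x$ without differentiation.

A \emph{controller} for a set of plants is a deterministic rule that determines $u$ and any estimates on each interval $[0,t]$ from $x$, $x_m$ and $r$ on that interval. For each plant of the set, the closed loop must have a unique solution on every $[0,t]$. The input must be a signal, and it must be bounded when $r$ and $d$ are bounded.

Given $T>0$, we seek one controller for $\mathcal P$ whose parameter and tracking errors are bounded by multiples of $\|d\|_t$ for all $t\geq T$. The multiples must not depend on the plant, the initial states or the reference. The benchmark for tracking is the following problem, in which nothing is unknown except the disturbance.

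\begin{definition}\label{def:nominal}
A \emph{nominal law} is a causal map $\mathcal N$ from signals $\delta$ with values in $\im\Pi$ to signals with values in $\R^p$, which sends bounded signals to bounded signals. It has \emph{gain} $\gamma$ if the solution of
\begin{equation}\label{eq:xi}
\dot\xi=A_m\xi+B_m\mathcal N[\delta]+\delta,\qquad \xi(0)=0,
\end{equation}
satisfies $|\xi(t)|\leq\gamma\|\delta\|_t$ for all $\delta$ and $t$. The infimum of the gains $\gamma\geq0$ of all nominal laws is denoted by $\gamma^*$.
\end{definition}

Nominal laws may be nonlinear and time-varying. The number $\gamma^*$ depends only on $(A_m,B_m)$. It is finite because $A_m$ is Hurwitz.

\section{Fixed-time Identification of Plant Parameters}\label{sec:id}
Fix $T>0$ and $\varepsilon\in(0,1]$. We first build an inner loop that makes the integral of $w$ follow the integral of a command $v$. Started at time $t_0$, it uses
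\begin{equation}\label{eq:s}
s(t):=\int_{t_0}^t(w-v)\,d\theta,\qquad \sigma:=s/\psi,\qquad \psi(t):=\psi_0\ee^{-\lambda t},
\end{equation}
where $\lambda\geq0$ and $0<\psi_0\leq1/(1+\lambda)$. By \eqref{eq:w}, the vector $z:=x-B_ms$ obeys
\begin{equation}\label{eq:z}
\dot z=A_mz+B_mv+\Pi d+A_mB_ms ,
\end{equation}
an equation that contains no unknown parameter.

Let $(Q_k)_{k\geq0}$ be a sequence of orthogonal $p\times p$ matrices that has every orthogonal matrix as a cluster point. For $p=1$, one can take $Q_k=(-1)^k$. Given constant matrices $\wh K$ and $\wh L$, the input is
\begin{equation}\label{eq:u}
u=\wh Kx+\wh L\big(v-\kappa(1+|x|+|v|)\sigma\big)-kQ_k\sigma,\qquad \kappa:=8+6\|B_m^\dagger\|.
\end{equation}
The integer $k$ starts at $0$ and increases by one whenever $|\sigma|$ reaches $1-2^{-k-1}$. The quality of $\wh K$ and $\wh L$ is measured by the matching error
\[
E:=[\,\Theta+\Lambda\wh K,\ \ \Lambda\wh L-I_p\,].
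\]
The variable $s$ comes from integral sliding modes \cite{utkin}, and the term with $\kappa$ is nonlinear damping \cite{krstic}. The last term combines threshold switching, as in \cite{miller}, with a dense search, as in \cite{martensson}.

\begin{lemma}\label{lem:inner}
Consider any plant in $\mathcal P$, any $\wh K,\wh L$, and any signals $v,d$.
\begin{enumerate}[label=(\alph*)]
\item The loop \eqref{eq:s}, \eqref{eq:u} has a unique solution on $[t_0,\infty)$, and $|s|<\psi$. If $v$ and $d$ are bounded on $[t_0,t_1)$, where $t_1\leq\infty$, then so are $x$, $u$ and $k$.
\item If $\|E\|\leq\beta/2$ and $|d|\leq\beta$ on $[t_0,t_1]$ for some $\beta\in[0,1]$, then $k=0$ and $|s|\leq\beta\psi$ on $[t_0,t_1]$.
\end{enumerate}
\end{lemma}

For identification, start the inner loop at $t_0=0$ with $\psi\equiv1$, $\wh K=0$ and $\wh L=0$. The command is organized in consecutive \emph{rounds} $j=j_0,j_0+1,\dots$. Round $j$ has amplitude $a=2^j$ and step $h=h_j\in(0,1]$. Geometrically growing probes were used against adversarial disturbances in discrete time in \cite{chen}. Here the rounds also become shorter, so that all of them fit before a fixed time.

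A round consists of $n+p$ \emph{blocks}, each of length $(n+1)h$. During the first $n$ steps of a block, $v=0$. During the last step of block $i$, in local time $\theta\in[0,h]$,
\begin{equation}\label{eq:probe}
v=\begin{cases}ah^2\,\dot V_h(\theta)\bb_i,& 1\leq i\leq n,\\ ah\,\bb_{i-n},& n<i\leq n+p.\end{cases}
\end{equation}
Write $\det(XI_n-\ee^{A_mh})=\sum_{l=0}^n\alpha_lX^l$. If block $i$ starts at time $t_i$, define the filter
\begin{equation}\label{eq:filter}
\langle f\rangle_i:=\frac1h\sum_{l=0}^n\alpha_l\int_{t_i+lh}^{t_i+(l+1)h}f(\theta)\,d\theta .
\end{equation}
This filter removes the free response of the model by the Cayley--Hamilton theorem, a device familiar from proofs of the fundamental lemma of \cite{willems}. Let $Z$ and $U$ be the matrices whose $i$th columns are $[\langle x\rangle_i^\top,\langle w\rangle_i^\top]^\top$ and $\langle u\rangle_i$. The matrix $Z$ is square. At the end of each round, test whether
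\begin{equation}\label{eq:test}
ZZ^\top\geq\mu^2I_{n+p},\qquad \mu:=2^{n+1}\sqrt{n+p}\,\|B_m^\dagger\|(1+\|B_m\|)/\varepsilon .
\end{equation}
At the first time $t_*$ at which the test succeeds, stop the rounds and set
\begin{equation}\label{eq:KL}
[\wh K,\ \wh L]:=UZ^{-1}.
\end{equation}
The gains are thus computed directly from data, as in \cite{wang}. Identity \eqref{eq:E} below is the counterpart of the matching error formula in that paper.

To estimate $A$ and $B$ themselves, switch the inner loop off and apply $p$ consecutive pulses
\[
u=\wh Kx+\rho\,\bb_i,\quad i=1,\dots,p,\qquad \rho:=2\sqrt p\,(1+p+|x(t_*)|)(1+\|\wh K\|)/\varepsilon .
\]
A pulse ends when $x$ is at distance one from its value at the start of the pulse, or after time $T/(4p)$, whichever comes first. If pulse $i$ occupies the interval $J_i$, of length $|J_i|>0$, set
\begin{equation}\label{eq:AB}
\wh B\bb_i:=\frac1{\rho|J_i|}\int_{J_i}(\dot x-A_mx)\,d\theta,\qquad \wh A:=A_m-\wh B\wh K .
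\end{equation}
Let $\tau$ be the end of the last pulse. All estimates are held constant afterwards.

\begin{theorem}\label{th:id}
Let $T>0$ and $\varepsilon\in(0,1]$. If $\nu\geq3$, let $g$ be admissible. There are $j_0$, steps $(h_j)$ and a constant $C$, depending only on $A_m,B_m,T,\varepsilon$ and $g$, with the following property. For every plant in $\mathcal P$, every $x(0)$ and every $d$, the procedure ends at a time $\tau\leq T/2$, its input is bounded, and
\begin{align}
&\|\wh A-A\|+\|\wh B-B\|\leq\varepsilon\|d\|_\tau,\qquad \|E\|\leq\tfrac12\|d\|_\tau,\label{eq:iderr}\\
&|x(t)|\leq C(1+|x(0)|)+g(\|d\|_t),\qquad 0\leq t\leq\tau,\label{eq:idtrans}\\
&|x(\tau)|\leq C(1+|x(0)|+\|d\|_\tau).\label{eq:idend}
\end{align}
If $\nu\leq2$, the last term of \eqref{eq:idtrans} is replaced by $C\|d\|_t$.
\end{theorem}

\section{Tracking Error Convergence}\label{sec:track}
Put $h_*:=\min\{1,T/2\}$ and $\Psi(t):=-V_{h_*}(t)\ee^{A_mh_*}$. By Lemma~\ref{lem:steer}, the solution of
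\[
\dot\Phi=A_m\Phi+B_m\Psi,\qquad\Phi(0)=I_n,
\]
vanishes for $t\geq h_*$. Choose any $\lambda\geq0$ such that $A_m+\lambda I_n$ is Hurwitz, and set
\[
c_\lambda:=\|B_m\|+\int_0^\infty\ee^{\lambda\theta}\|\ee^{A_m\theta}A_mB_m\|\,d\theta,\qquad \psi_0:=\frac{\varepsilon}{1+\lambda+c_\lambda}.
\]
At time $\tau$, restart the inner loop from $s=0$, $k=0$, with these $\psi_0,\lambda$ and the gains \eqref{eq:KL}. Given a nominal law $\mathcal N$, use the command
\begin{equation}\label{eq:v}
v(t)=r(t)+\Psi(t-\tau)e(\tau)+\mathcal N[\delta](t-\tau),\qquad \delta:=\Pi d(\tau+\cdot).
\end{equation}
As noted after \eqref{eq:w}, the past of $\delta$ is determined by the past of the measured state.

\begin{theorem}\label{th:track}
In the setting of Theorem~\ref{th:id}, let $\mathcal N$ have gain $\gamma$. The procedure of Section~\ref{sec:id}, followed by \eqref{eq:u} and \eqref{eq:v}, is a controller for $\mathcal P$. For every plant in $\mathcal P$, all initial states and all $r,d$, it has the following properties.
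\begin{enumerate}[label=(\roman*)]
\item For all $t\geq T$, with $\xi$ given by \eqref{eq:xi},
\begin{equation}\label{eq:recover}
|e(t)-\xi(t-\tau)|\leq\varepsilon\ee^{-\lambda t}\min\{1,\|d\|_t\}.
\end{equation}
Consequently,
\begin{equation}\label{eq:gain}
|e(t)|\leq\gamma\|\Pi d\|_t+\varepsilon\ee^{-\lambda t}\min\{1,\|d\|_t\}\leq(\gamma+\varepsilon)\|d\|_t .
\end{equation}
\item If $d=0$, then $e=0$, $\wh A=A$, $\wh B=B$ and $u=Kx+Lr$ on $[T,\infty)$.
\item There is a constant $C'$, depending only on $A_m,B_m,T,\varepsilon,g$ and $\gamma$, such that
\begin{equation}\label{eq:trans}
|e(t)|\leq C'(1+|x(0)|+\|x_m\|_t)+g(\|d\|_t),\qquad 0\leq t\leq T.
\end{equation}
If $\nu\leq2$, the last term is replaced by $C'\|d\|_t$.
\item If $r$ and $d$ are bounded, then $x$ and $u$ are bounded and the number of switches is finite.
\end{enumerate}
\end{theorem}

Since $\gamma$ can be taken arbitrarily close to $\gamma^*$, every gain above $\gamma^*$ is achieved in \eqref{eq:gain}, for every $T$.

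An explicit, though generally suboptimal, nominal law is the convolution $\mathcal N[\delta]=\Psi*\delta$. After integration by parts, it needs only the integral of $\delta$. It gives $\xi=\Phi*\delta$, so \eqref{eq:recover} implies
\[
|e(t)|\leq\Big(\int_0^{h_*}\|\Phi\|\,d\theta\Big)\operatorname*{ess\,sup}_{[t-h_*,t]}|\Pi d|+\varepsilon\ee^{-\lambda t}\min\{1,\|d\|_t\},\qquad t\geq T .
\]
Matched disturbances and old disturbances enter only through the last term. For $\lambda>0$ this term decays, and the factor $1/\psi$ in the feedback grows, although (iv) still holds. For $\lambda=0$ that factor is constant.

The next statement shows that tracking alone does not require a superlinear transient bound.

\begin{corollary}\label{cor}
Let $\overline d\geq1$. Modify the controller so that only round $j_0$ is run. If its test fails, let $\tau$ be the end of that round and set all estimates to zero. For suitable $j_0$ and $h_{j_0}$, Theorem~\ref{th:track} holds for every $\nu$ with $C'\|d\|_t$ as the last term of \eqref{eq:trans}, where $C'$ also depends on $\overline d$. The bounds \eqref{eq:iderr} hold whenever $\|d\|_\tau\leq\overline d$.
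\end{corollary}

\section{Limits of Fixed-time Adaptation}\label{sec:limits}
The following theorem applies to arbitrary controllers. For a plant $(A,B)\in\mathcal P$, let $\mathcal P_B\subset\mathcal P$ consist of the plants with the same input matrix. A controller for $\mathcal P_B$ may use the knowledge of $B$.

\begin{theorem}\label{th:limits}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $(A,B)$ be any plant of the form \eqref{eq:plant}, with $d=0$. Suppose that, for all initial states and every constant $r$, some input gives $e=0$ on $[T,\infty)$. Then $(A,B)$ is controllable and satisfies Assumption~\ref{as:match}.
\item Suppose that a controller for one known plant in $\mathcal P$ guarantees $|e(t)|\leq\gamma\|d\|_t$ for all $d$ and all $t\geq T$. Then $\gamma\geq\gamma^*$.
\item Let $\nu\geq3$, and let $g:[0,\infty)\to(0,\infty)$ be nondecreasing and not admissible. Take $x(0)=x_m(0)=0$ and $r=0$. Suppose that a controller for $\mathcal P_B$ guarantees, for at least one plant and some $C\geq0$,
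\begin{equation}\label{eq:hyp}
|x(t)|\leq C+g(\|d\|_t)\qquad\text{for all $d$ and all $t\in[0,T]$.}
\end{equation}
Then there is $M<\infty$ such that the error $\|\wh A(T)-A\|$ of its estimate is unbounded over $(A,B)\in\mathcal P_B$ and $\|d\|_T\leq M$.
\item No controller for $\mathcal P_B$ guarantees, for all $t_0\geq0$ and all bounded continuous $r$, that $d=0$ on $[t_0,\infty)$ implies $e=0$ on $[t_0+T,\infty)$.
\end{enumerate}
\end{theorem}

For $\nu\geq3$, the three theorems give an equivalence: the transient bound \eqref{eq:trans} is compatible with a plant-independent bound on the parameter error at time $T$ if and only if \eqref{eq:adm} holds. The proof of (c) also shows that, under \eqref{eq:hyp}, disturbances of amplitude at most $M$ can make $\lambda_{\min}\big(\int_0^Txx^\top dt\big)$ arbitrarily small. A controller with an affine transient bound therefore cannot guarantee a positive degree of IE against disturbances of every amplitude.

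Part (d) explains why the last term of the tracking bound involves the whole past of $d$. The constant offset in \eqref{eq:idtrans} is needed as well, since the trajectory $x\equiv0$ carries no information on $A$.

\section{Illustrative Example}\label{sec:example}
We evaluate the bounds analytically for the reference model used in \cite{paul},
\[
A_m=\begin{bmatrix}0&1\\-7&-10\end{bmatrix},\qquad B_m=\begin{bmatrix}0\\1\end{bmatrix}.
\]
The class $\mathcal P$ allows any second row of $A$ and any nonzero second entry of $B$. Here $\nu=2$, so the transient bound is affine.

In \eqref{eq:xi}, $\delta=[\delta_1,\ 0]^\top$ and $\dot\xi_1=\xi_2+\delta_1$. If $\delta_1\equiv1$ and $\xi_1$ is bounded, the time average of $\xi_2$ tends to $-1$. Hence $\gamma^*\geq1$. For $\omega>0$, consider the nominal law
\[
\mathcal N[\delta]=(7-\omega^2)\xi_1+(10-2\omega)\xi_2 .
\]
The impulse responses from $\delta_1$ to $\xi_1$ and $\xi_2$ are $(1+\omega t)\ee^{-\omega t}$ and $-\omega^2t\ee^{-\omega t}$. Their $L^1$ norms are $2/\omega$ and $1$. The law therefore has gain $\sqrt{1+4/\omega^2}$, and $\gamma^*=1$.

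With $\omega=20$ and $\varepsilon=0.005$, Theorems~\ref{th:id} and~\ref{th:track} give
\[
|e(t)|\leq1.01\,\|d\|_t,\qquad \|\wh A-A\|+\|\wh B-B\|\leq0.005\,\|d\|_T,\qquad t\geq T,
\]
for every plant in $\mathcal P$ and any prescribed $T$. No controller can lower the first constant below $1$, even if it knows the plant. For comparison, \cite{paul} reports a bound of $29.6$ seconds to reach a neighborhood of zero, for one plant and $d=0$. This comparison concerns the guarantees only, and not the control effort.

\section{Conclusion}\label{sec:conclusion}
For controllable matched linear plants with exact state measurement, one controller gives exact identification and tracking in any prescribed time when no disturbance acts. Under disturbances, ignorance of the parameters costs arbitrarily little in tracking gain after that time. Identification against disturbances of unknown size has a cost in the transient when $\nu\geq3$, and condition \eqref{eq:adm} describes it exactly. Measurement noise, input constraints and output feedback remain outside the present analysis.

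\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:steer}}
Choose matrices $R_i$ with $\sum_{i=0}^{\nu-1}A_m^iB_mR_i=I_n$, and a smooth scalar function $\phi$, supported in $(0,1)$, with integral one. Put
\[
P(\theta):=h^{-1}\phi(\theta/h)\,\ee^{A_m(\theta-h)},\qquad V_h:=\sum_{i=0}^{\nu-1}R_iP^{(i)}.
\]
Integrating the $i$th term by parts $i$ times gives
\[
\int_0^h\ee^{A_m(h-\theta)}B_mV_h\,d\theta=\int_0^h\ee^{A_m(h-\theta)}\sum_iA_m^iB_mR_i\,P\,d\theta=I_n .
\]
The bound follows from $\|P^{(i)}\|=O(h^{-i-1})$. \qed

\subsection{Proof of Lemma~\ref{lem:inner}}
Put $N:=1+|x|+|v|$. Equations \eqref{eq:w}, \eqref{eq:s} and \eqref{eq:u} give
\begin{equation}\label{eq:sigma}
\psi\dot\sigma=f-k\Lambda Q_k\sigma,\qquad
f:=E\begin{bmatrix}x\\v\end{bmatrix}-\kappa N\Lambda\wh L\sigma+B_m^\dagger d-\dot\psi\sigma .
\end{equation}
Note that $\psi\leq1$ and $|\dot\psi|\leq1$.

(a) For fixed $k$, the equations for $(x,s)$ are locally Lipschitz in the state and measurable in time. A unique maximal solution therefore exists, and the switching rule gives $|\sigma|<1$ along it. Suppose that $v$ and $d$ are bounded on $[t_0,t_1)$. On the part of this interval where the solution exists, \eqref{eq:z} shows that $z$, and hence $x$, is bounded. Thus $|f|\leq F$ there, for a constant $F$ that does not depend on $k$.

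Write $\Lambda=SO$, with $S$ symmetric positive definite and $O$ orthogonal. Since $O^\top$ is a cluster point of $(Q_k)$, there is an integer $\bar k>4F/\lambda_{\min}(S)$ such that
\[
y^\top\Lambda Q_{\bar k}\,y\geq\tfrac12\lambda_{\min}(S)|y|^2\qquad\text{for all }y\in\R^p.
\]
When $k=\bar k$ and $|\sigma|\geq1/2$, \eqref{eq:sigma} gives
\[
\psi\,\sigma^\top\dot\sigma\leq|\sigma|\big(F-\bar k\lambda_{\min}(S)/4\big)<0 .
\]
If mode $\bar k$ is entered, then $|\sigma|=1-2^{-\bar k}\geq1/2$ at that time, so the next threshold is not reached before $t_1$. Hence $k\leq\bar k$, and $u$ is bounded. Neither escape nor accumulation of switches can occur in finite time, so the solution is global.

(b) Put $b:=1+\|B_m^\dagger\|$, so that $\kappa/2-1=3b$. Since $\|E\|\leq1/2$, we have $\sigma^\top\Lambda\wh L\sigma\geq|\sigma|^2/2$. As long as $k=0$, \eqref{eq:sigma} gives
\[
\psi\,\sigma^\top\dot\sigma\leq bN\beta|\sigma|-(\kappa/2-1)N|\sigma|^2=bN|\sigma|(\beta-3|\sigma|).
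\]
Since $\sigma(t_0)=0$, it follows that $|\sigma|\leq\beta/3<1/2$. The first threshold is never reached on $[t_0,t_1]$. \qed

\subsection{Proof of Theorem~\ref{th:id}}
The positive constants $c,c_1,c_2$ below depend only on $(A_m,B_m)$. In particular, they do not depend on $j_0$ or on the steps.

\emph{Step 1: the data of one round.} The eigenvalues of $\ee^{A_mh}$ lie in the unit disk, so $\sum_l|\alpha_l|\leq2^n$. Also, $\alpha_n=1$. Thus $|\langle f\rangle_i|$ is at most $2^n$ times the supremum of $|f|$ over the block. Lemma~\ref{lem:inner} gives $|s|<1$, so $|\langle\dot s\rangle_i|\leq2^{n+1}/h$.

On block $i$, decompose the solution of \eqref{eq:z} as
\[
z(t)=\ee^{A_m(t-t_i)}z(t_i)+z_v(t)+z_d(t).
\]
Here $z_v$ and $z_d$ are the responses to $B_mv$ and to $\Pi d+A_mB_ms$, starting from zero at $t_i$. The filter \eqref{eq:filter} annihilates the first term, because $\sum_l\alpha_l\ee^{A_mlh}=0$. Moreover, $|z_d(t)|\leq ch(1+\|d\|_t)$, and $z_v$ vanishes during the first $n$ steps.

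Let $i\leq n$. In the local time of the last step, let $\zeta$ solve
\[
\dot\zeta=A_m\zeta+ah^2B_mV_h\bb_i,\qquad\zeta(0)=0.
\]
Since $V_h(0)=0$, differentiation shows that $z_v=\dot\zeta$. Lemma~\ref{lem:steer} gives $\zeta(h)=ah^2\bb_i$. Therefore
\[
\langle z_v\rangle_i=ah\,\bb_i,\qquad\langle v\rangle_i=0,\qquad|z_v|\leq cah^{2-\nu},
\]
and $z_v=ah^2A_m\bb_i$ at the end of the block. For $i>n$, we have $\langle v\rangle_i=ah\,\bb_{i-n}$ and $|z_v|\leq cah^2$.

Now use $x=z+B_ms$ and $w=v+\dot s$. If $T_j$ denotes the end of round $j$, we obtain
\begin{equation}\label{eq:Z}
\|Z-ahI_{n+p}\|\leq c_1\big(ah^2+h\|d\|_{T_j}+h^{-1}\big),\qquad a=2^j,\quad h=h_j .
\end{equation}

\emph{Step 2: the state.} Apply superposition to \eqref{eq:z} from time zero. Since $A_m$ is Hurwitz, the initial state and the forcing $\Pi d+A_mB_ms$ contribute at most $c(1+|x(0)|+\|d\|_t)$. By Step~1, each completed block of a round $j'$ contributes at most $c2^{j'}$. These contributions sum to at most $2(n+p)c2^j$ over $j'\leq j$. A block in progress in round $j$ contributes at most $c2^jh_j^{-\ell}$. Hence
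\begin{align}
|x(t)|&\leq c_2\big(1+|x(0)|+\|d\|_t+2^jh_j^{-\ell}\big)\quad\text{during round }j,\label{eq:xround}\\
|x(T_j)|&\leq c_2\big(1+|x(0)|+\|d\|_{T_j}+2^j\big).\label{eq:xend}
\end{align}

\emph{Step 3: the schedule.} If $\nu\leq2$, take $h_j:=j^{-2}$. If $\nu\geq3$, take
\begin{equation}\label{eq:h}
h_j:=\max\Big\{j^{-2},\ \Big(\frac{2^{j+1}c_2}{g(2^j/(8c_1))}\Big)^{1/\ell}\Big\}.
\end{equation}
The integrand of \eqref{eq:adm} is nonincreasing, so its integral over $[y/2,y]$ is at least $\frac12(y/g(y))^{1/\ell}$. Taking $y=2^j/(8c_1)$ shows that $\sum_jh_j<\infty$. The same inequality shows that
\begin{equation}\label{eq:super}
g(y)/y\to\infty\qquad\text{as }y\to\infty .
\end{equation}
In both cases, $(h_j)$ is summable and $h_j\geq j^{-2}$. We can therefore fix $j_0\geq1$ such that $(n+1)(n+p)\sum_{j\geq j_0}h_j\leq T/4$ and, for all $j\geq j_0$,
\[
h_j\leq\min\{1,1/(8c_1)\},\qquad 2^jh_j^2\geq8c_1,\qquad 2^jh_j\geq2\mu .
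\]
If $2^j\geq4c_1\|d\|_{T_j}$, the right side of \eqref{eq:Z} is at most $ah(\frac18+\frac14+\frac18)=ah/2$. The smallest singular value of $Z$ is then at least $ah/2\geq\mu$. Thus
\begin{equation}\label{eq:pass}
2^j\geq4c_1\|d\|_{T_j}\quad\Longrightarrow\quad\text{the test \eqref{eq:test} succeeds in round }j.
\end{equation}
Since $\|d\|_T$ is finite, only finitely many rounds are run. Hence $t_*\leq T/4$ and $\tau\leq T/2$. The input is bounded during the rounds by Lemma~\ref{lem:inner}. It is bounded during the pulses because $|x|\leq|x(t_*)|+p$ there.

\emph{Step 4: the transient.} If a round $j>j_0$ is run, the previous test has failed. By \eqref{eq:pass}, $2^j\leq8c_1\|d\|_t$ throughout round $j$. With \eqref{eq:xend} and the bound during the pulses, this gives
\[
|x(t)|\leq C(1+|x(0)|+\|d\|_t),\qquad t_*\leq t\leq\tau ,
\]
which includes \eqref{eq:idend}. The round $j=j_0$ contributes only a constant, here and in \eqref{eq:xround}. If $\nu\leq2$, then $\ell=0$, and \eqref{eq:xround} gives the affine bound during the rounds as well. If $\nu\geq3$ and $j>j_0$, then \eqref{eq:h} gives
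\[
c_22^jh_j^{-\ell}\leq\tfrac12g\big(2^j/(8c_1)\big)\leq\tfrac12g(\|d\|_t).
\]
By \eqref{eq:super}, any fixed multiple of $\|d\|_t$ is at most a constant plus $\frac12g(\|d\|_t)$. This proves \eqref{eq:idtrans}.

\emph{Step 5: the estimates.} Let $D$ have the columns $\langle d\rangle_i$ of the last round, so that $\|D\|\leq2^n\sqrt{n+p}\,\|d\|_\tau$. Filtering \eqref{eq:w} gives $\Lambda U=[-\Theta,\ I_p]Z-B_m^\dagger D$. By \eqref{eq:KL} and \eqref{eq:test},
\begin{equation}\label{eq:E}
E=-B_m^\dagger DZ^{-1},\qquad \|E\|\leq\frac{\varepsilon\|d\|_\tau}{2(1+\|B_m\|)} .
\end{equation}
In particular, $H:=A+B\wh K-A_m=B_m(\Theta+\Lambda\wh K)$ satisfies $\|H\|\leq\varepsilon\|d\|_\tau/2$. During pulse $i$,
\[
\dot x-A_mx=\rho B\bb_i+Hx+d .
\]
Each column of $\wh B-B$ thus has norm at most $(1+p+|x(t_*)|)\|d\|_\tau/\rho$. By the choice of $\rho$,
\[
(1+\|\wh K\|)\,\|\wh B-B\|\leq\varepsilon\|d\|_\tau/2 .
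\]
Since $\wh A-A=-H-(\wh B-B)\wh K$, the bounds \eqref{eq:iderr} follow. \qed

\subsection{Proof of Theorem~\ref{th:track} and Corollary~\ref{cor}}
Once $\tau$ and $e(\tau)$ are fixed, the command \eqref{eq:v} depends only on $r$ and $d$. It is a signal, and it is bounded when they are. Lemma~\ref{lem:inner}(a) then gives existence, uniqueness and (iv).

Fix $t\geq\tau$. If $\|d\|_t\leq1$, then \eqref{eq:iderr} allows us to apply Lemma~\ref{lem:inner}(b) on $[\tau,t]$ with $\beta=\|d\|_t$. If $\|d\|_t>1$, we use $|s|<\psi$, which holds for any estimates. In both cases,
\begin{equation}\label{eq:sbound}
|s(\theta)|\leq\psi(\theta)\min\{1,\|d\|_t\},\qquad\tau\leq\theta\leq t .
\end{equation}
By \eqref{eq:w} and $w=v+\dot s$, the error satisfies $\dot e=A_me+B_m(v-r)+\Pi d+B_m\dot s$. Substituting \eqref{eq:v} gives
\begin{equation}\label{eq:split}
e(t)=\Phi(t-\tau)e(\tau)+\xi(t-\tau)+\eta(t),
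\end{equation}
where $\dot\eta=A_m\eta+B_m\dot s$ and $\eta(\tau)=0$. Integration by parts gives
\[
\eta(t)=B_ms(t)+\int_\tau^t\ee^{A_m(t-\theta)}A_mB_ms(\theta)\,d\theta .
\]
From \eqref{eq:sbound} and $c_\lambda\psi_0\leq\varepsilon$, we get $|\eta(t)|\leq\varepsilon\ee^{-\lambda t}\min\{1,\|d\|_t\}$.

For $t\geq T$, we have $t-\tau\geq h_*$, so the first term of \eqref{eq:split} vanishes. This proves \eqref{eq:recover}, and \eqref{eq:gain} follows from $|\xi(t-\tau)|\leq\gamma\|\Pi d\|_t$.

If $d=0$, the estimates are exact by \eqref{eq:iderr}, and $x=x_m$ on $[T,\infty)$ by \eqref{eq:gain}. Then $Bu=(A_m-A)x+B_mr=B(Kx+Lr)$. Since $B$ is injective, (ii) follows.

On $[0,\tau]$, (iii) follows from \eqref{eq:idtrans}. On $[\tau,T]$, \eqref{eq:split} and \eqref{eq:idend} bound $|e(t)|$ by a constant times $1+|x(0)|+\|x_m\|_t+\|d\|_t$. For $\nu\geq3$, the last term is absorbed by means of \eqref{eq:super}. This proves the theorem.

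For the corollary, take $h_j=j^{-2}$ and choose $j_0$ as in Step~3, with $2^{j_0}\geq4c_1\overline d$ in addition. With a single round, \eqref{eq:xround} and \eqref{eq:xend} are affine in $\|d\|_t$. If $\|d\|_\tau\leq\overline d$, the test succeeds by \eqref{eq:pass}, and Step~5 gives \eqref{eq:iderr}. The argument above uses \eqref{eq:iderr} only when $\|d\|_\tau\leq1\leq\overline d$, so it applies unchanged. \qed

\subsection{Proof of Theorem~\ref{th:limits}}
(a) With $r=0$ and $x_m(0)=0$, every initial state can be steered to zero. Hence $(A,B)$ is controllable. For general data, $x=x_m$ on $[T,\infty)$ implies $(A_m-A)x_m(t)+B_mr\in\im B$ for almost all $t\geq T$. By continuity, this also holds at $t=T$. The vectors $x_m(T)$ and $r$ can be chosen freely and independently. Thus $\im(A_m-A)$ and $\im B_m$ lie in $\im B$, which is Assumption~\ref{as:match}.

\smallskip
(b) Take $x(0)=x_m(0)=0$ and $r=0$. Given $\delta$ with values in $\im\Pi$, let $d=0$ on $[0,T)$ and $d(T+\cdot)=\delta$. The assumed bound gives $x(T)=0$. Define $\mathcal N[\delta]:=(\Theta x+\Lambda u)(T+\cdot)$. This map is causal and sends bounded signals to bounded signals. The corresponding solution of \eqref{eq:xi} is $x(T+\cdot)$, so $\mathcal N$ has gain $\gamma$.

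\smallskip
(c) Let $(A,B)$ be a plant for which \eqref{eq:hyp} holds. We construct a disturbance that hides one direction of the state, and we show that its size stays bounded.

\emph{Step 1: the disturbance.} By the definition of $\nu$, there is a unit vector $q$ with $q^\top A_m^iB_m=0$ for $0\leq i\leq\ell$ and $q^\top A_m^{\ell+1}B_m\neq0$. The rows $q^\top A_m^i$, $0\leq i\leq\ell$, are linearly independent. Indeed, if a vanishing combination had highest nonzero index $i_0$, multiplying it by $A_m^{\ell+1-i_0}B_m$ would give a contradiction. So there is a vector $b$ with $q^\top b=1$ and $q^\top A_m^ib=0$ for $1\leq i\leq\ell$.

Put $y_i:=q^\top A_m^ix$. Fix $\Delta>0$, write $t_\Delta:=\Delta\lfloor t/\Delta\rfloor$, and set
\[
d(t):=-b\,y_1(t_\Delta),\qquad 0\leq t\leq T,
\]
with $d=0$ afterwards. By causality, this defines a piecewise constant signal, one sampling interval at a time. Equation \eqref{eq:w} gives
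\begin{equation}\label{eq:chain}
\dot y_0(t)=y_1(t)-y_1(t_\Delta),\qquad \dot y_i=y_{i+1}\quad(1\leq i\leq\ell)
\end{equation}
on $[0,T]$, with zero initial values.

\emph{Step 2: a bound independent of $\Delta$.} Let $Y(t):=\max_{[0,t]}|y_1|$, so that $\|d\|_t\leq|b|Y(t)$. By \eqref{eq:hyp},
\[
|y_{\ell+1}(t)|\leq G(Y(t)),\qquad G(a):=\|A_m^{\ell+1}\|\big(C+g(|b|a)\big).
\]
The function $G$ is positive and nondecreasing. It is at most a constant times $g(|b|a)$, so it is not admissible. Define
\[
R(t):=1+\int_0^t\frac{(t-\theta)^{\ell-1}}{(\ell-1)!}\,G(Y(\theta))\,d\theta .
\]
This function is Lipschitz and nondecreasing on $[0,T]$, and $Y\leq R$ by \eqref{eq:chain}. We claim that
\begin{equation}\label{eq:R}
\dot R\leq\ell\,\big(R^{\ell-1}G(R)\big)^{1/\ell}.
\end{equation}
For $\ell=1$, this is $G(Y)\leq G(R)$. For $\ell\geq2$ and any $\beta>0$, split the integral
\[
\dot R(t)=\int_0^t\frac{(t-\theta)^{\ell-2}}{(\ell-2)!}\,G(Y(\theta))\,d\theta
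\]
into the parts $t-\theta\leq\beta$ and $t-\theta>\beta$. The first part is at most $\beta^{\ell-1}G(R(t))$, and the second is at most $(\ell-1)R(t)/\beta$. The choice $\beta=(R(t)/G(R(t)))^{1/\ell}$ gives \eqref{eq:R}. Integrating it yields
\[
\int_1^{R(T)}\big(a^{\ell-1}G(a)\big)^{-1/\ell}\,da\leq\ell T .
\]
The integral over $[1,\infty)$ diverges, so $R(T)\leq M_0$ for a constant $M_0$ independent of $\Delta$. Hence $\|d\|_T\leq|b|M_0$. By \eqref{eq:hyp}, $x$ and $\dot y_1=y_2$ are then bounded on $[0,T]$, uniformly in $\Delta$. The first equation of \eqref{eq:chain} now gives
\[
|q^\top x(t)|\leq M_1\Delta,\qquad 0\leq t\leq T,
\]
with $M_1>0$ independent of $\Delta$.

\emph{Step 3: an indistinguishable plant.} Put
\[
A':=A+\frac{B_m\bb_1q^\top}{M_1\Delta},\qquad d':=d-(A'-A)x .
\]
Then $(A',B)\in\mathcal P_B$. Both $\|d\|_T$ and $\|d'\|_T$ are at most $M:=|b|M_0+\|B_m\|$. The same pair $(x,u)$ solves the closed loop for $(A,d)$ and for $(A',d')$. By uniqueness, the controller returns the same $\wh A(T)$ in both cases. In one of them, its error is at least $\frac12\|A'-A\|=|B_m\bb_1|/(2M_1\Delta)$. Letting $\Delta\to0$ proves (c).

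\smallskip
(d) Suppose that such a controller exists. Take $x(0)=x_m(0)=0$ and a bounded continuous $r\not\equiv0$ that vanishes on $[0,2T]$. Then $x_m=0$ on $[0,2T]$ and $x_m\not\equiv0$. Choose $F\in\R^{p\times n}$ with $Fx_m\not\equiv0$.

Let $(x,u)$ be the solution for a plant $(A,B)\in\mathcal P_B$ with $d=0$. Then $x=x_m$ on $[T,\infty)$, and in particular $x=0$ on $[T,2T]$. Now consider the plant $(A+B_mF,B)$, with disturbance $-B_mFx$ on $[0,T)$ and zero afterwards. Its state equals $x$ on $[0,2T]$ by uniqueness. It equals $x_m=x$ on $[2T,\infty)$ by the assumed property. The two state trajectories coincide, and so do the inputs. Subtracting the plant equations gives $B_mFx_m=0$ on $[2T,\infty)$. Since $B_m$ is injective, this contradicts the choice of $F$. \qed

\end{document}
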